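# An NC Approximation Scheme for Positive Quadratic Programs with Few Negative Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the parallel minimization of a quadratic function with non-negative coefficients under packing and covering constraints. Serna and Xhafa approximated such programs in NC, with additive error $\varepsilon n^2$, when the coefficients are smooth. We replace smoothness by a bound $k\ge1$ on the number of negative eigenvalues, and we obtain relative error. For coefficients of any magnitude, a deterministic algorithm finds a fractional solution of value at most $1+\varepsilon$ times the optimum. The solution meets the covering constraints exactly and the packing constraints within a factor $1+\varepsilon$. On inputs of length $N$ the algorithm takes time polynomial in $k$, $1/\varepsilon$ and $\log N$, and uses $(N/\varepsilon)^{O(k)}$ processors. Under the Exponential Time Hypothesis the exponent cannot be made $o(k)$. A diagonal shift followed by rounding recovers the theorem of Serna and Xhafa. The convex case settles their question on Positive Convex Quadratic Programming.

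## 1 Introduction

Quadratic Programming (QP) is NP-hard even when the objective has a single negative eigenvalue [18], and approximating Convex QP is P-complete [20]. A fast parallel algorithm therefore needs some restriction on the instances. For Linear Programming it suffices that the program be *positive*, that is, have no negative coefficients. Luby and Nisan [15] and Young [24] approximate such programs in NC, whatever the magnitude of the coefficients.

For quadratic objectives, Serna and Xhafa [20], building on Arora, Karger and Karpinski [3], assumed that the instance is both positive and *smooth*. Smoothness means that the quadratic, linear and constant coefficients are $O(1)$, $O(n)$ and $O(n^2)$. Their main theorem finds in NC a 0,1 assignment whose value is within $\varepsilon n^2$ of the optimum, and which exceeds the packing constraints by $O(\sqrt{n\log n})$. They later extended the method to multi-valued variables [21]. The guarantee is useful only when the optimum has order $n^2$. They asked whether Positive QP, or Positive Convex QP, has an NC Approximation Scheme without smoothness.

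We show that the relevant parameter is the number $k$ of negative eigenvalues. For fixed $k$, Positive QP can be approximated in NC within a factor $1+\varepsilon$, with covering constraints met exactly and packing constraints within $1+\varepsilon$ (Theorem 2). There is no assumption on the rank, the density, the size of the coefficients or the size of the optimum. Convex programs are the case with no negative eigenvalue. Smooth programs are also covered, because adding $\varepsilon nI$ to a smooth matrix leaves only $O(1/\varepsilon^2)$ negative eigenvalues (Theorem 3 and Corollary 1). For unbounded $k$ no constant ratio is achievable unless P=NP, and under the Exponential Time Hypothesis (ETH) our exponent $O(k)$ is optimal (Theorem 1). This answers both parts of the question.

The closest algorithms for this parameter are sequential. Vavasis [23] introduced the idea of enumerating the projection of the solution on the negative eigenspace, and Del Pia [10] treats the mixed integer case. They allow arbitrary signs, but measure the error against the range of the objective, which can be far larger than the optimum. Anderson, Hopkins, Rajaraman and Steurer [1] use a similar enumeration to obtain additive guarantees on the cube. Relative error is known sequentially for objectives of low rank, such as products of linear functions [14, 17]. On the parallel side, the extensions of Young's method to semidefinite constraints [12] concern convex problems. As far as we know, Theorem 2 is new already for one negative eigenvalue.

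Enumerating the projection does not by itself give a parallel algorithm. Fixing it requires equations with coefficients of both signs, to an accuracy that a positive solver cannot reach. We avoid this by choosing the negative directions according to the region in which the solution lies. The outcome is a covering of $\{x\ge0: x^TQx\le1\}$ by polynomially many convex sets, each described by positive constraints (Theorem 4). This covering is our main technical contribution.

## 2 Definitions

We use the deterministic PRAM and count bit operations. The length of the input is $N$. Accuracy parameters $\varepsilon,\delta,\eta$ are reciprocals of integers greater than 1. An *NC Approximation Scheme* (NCAS) is a family of NC algorithms achieving ratio $1+\varepsilon$ for each fixed $\varepsilon$.

For vectors, $|v|$ and $\le$ are taken coordinatewise, and $\|v\|$ is the Euclidean norm. For a symmetric matrix $Q$, let $\nu(Q)$ be the number of its negative eigenvalues, with multiplicity. A matrix is *doubly non-negative* if it is positive semidefinite and has no negative entry.

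**Positive Quadratic Programming** is

$$
\begin{array}{ll}\text{minimize}& f(x)=x^TQx+c^Tx+a\\ \text{subject to}& Ax\ge b,\quad Bx\le d,\quad x\ge0,\end{array}\tag{1}
$$

where $Q$ is a symmetric $n\times n$ matrix and all the data are non-negative rationals. The rows of $A$ are *covering* constraints and those of $B$ are *packing* constraints. The optimum is denoted by OPT.

A **convex positive system** consists of $x\ge0$, covering constraints, and constraints $x^TG_jx\le e_j$ with $G_j$ doubly non-negative and $e_j>0$. A packing constraint with positive right-hand side takes this form when squared. A *$\delta$-solution* is an $x\ge0$ that meets the covering constraints and has $x^TG_jx\le(1+\delta)e_j$ for all $j$.

Products, determinants and inverses of rational matrices are computable in NC [5]. If the leading principal minors of a symmetric matrix are non-zero, it factors as $L\Delta L^T$ with $L$ unit lower triangular and $\Delta$ diagonal. The entries of the factors are ratios of minors, so they too are computable in NC. By Sylvester's law of inertia, $\Delta$ has as many negative entries as the matrix has negative eigenvalues.

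## 3 Approximating General Positive Quadratic Programming

We first show that a bound on $\nu(Q)$ is needed. The reduction encodes non-edges as forbidden boxes, as in Chan's lower bound for Klee's measure problem [6]. Related lower bounds for quadratic problems appear in [2].

**Theorem 1** *Consider instances of (1) without packing constraints, and any constant approximation ratio. Unless P=NP, the ratio cannot be achieved in polynomial time. Under ETH, it cannot be achieved in sequential time $F(k)N^{o(k)}$ for any computable $F$, where $k=\nu(Q)$.*

*Proof.* Deciding whether a graph on $\{1,\dots,n\}$ has a $k$-clique is NP-hard, and under ETH it cannot be done in time $F(k)n^{o(k)}$ [7]. Let $\beta=4^{n+2}$. We minimize $\sum_{i=1}^kx_iy_i$, which has $k$ negative eigenvalues, subject to $x_i\ge\beta$, $y_i\ge\beta^{-n}$ and

$$
\beta^{-p-1}x_i+\beta^{p-1}y_i+\beta^{-q-1}x_j+\beta^{q-1}y_j\ge1\tag{2}
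$$

for all $i\ne j$ and all non-adjacent vertices $p,q$, including $p=q$. The instance has length $n^{O(1)}$.

A clique $v_1,\dots,v_k$ gives the solution $x_i=\beta^{v_i}$, $y_i=\beta^{-v_i}$ of value $k$. Indeed, in (2) either $v_i\ne p$ or $v_j\ne q$, so one of the four terms is at least 1.

Conversely, take a solution of value at most $2^n$, and let $v_i$ be the least integer with $x_i\le\beta^{v_i+1/2}$. Then $1\le v_i\le n$ and $y_i<2^n\beta^{1/2-v_i}$. For $(p,q)=(v_i,v_j)$ the left side of (2) is less than $2(1+2^n)\beta^{-1/2}\le1$. So this pair is an edge, and the $v_i$ form a clique. □

Two other features of our result are necessary unless P=NC. First, the entries of $Q$ must be non-negative. The minimum of $\|Mx-x_0b\|^2$ over $x\ge0$, $x_0\ge1$ is zero exactly when $Mx=b$, $x\ge0$ is feasible, which is a P-complete question. Secondly, packing and covering constraints cannot both be met exactly, since exact Positive Linear Programming is P-complete [22].

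## 4 Positive Quadratic Programming with Few Negative Eigenvalues

Our main result is the following.

**Theorem 2** *Given a feasible instance of (1), an integer $k\ge1$ with $\nu(Q)\le k$, and $\varepsilon$, we can find $x\ge0$ such that*

$$Ax\ge b,\qquad Bx\le(1+\varepsilon)d,\qquad f(x)\le(1+\varepsilon)\,\mathrm{OPT}.$$

*The algorithm is deterministic, takes time $\mathrm{poly}(k,1/\varepsilon,\log N)$ and uses $(N/\varepsilon)^{O(k)}$ processors.*

For 0,1 variables we may assume that $Q$ has zero diagonal, since $x_i^2=x_i$. When there are $m\ge1$ constraints we write $\Lambda=\log(2m/\varepsilon)$, and $e(\mu)=C_0(\sqrt{\mu\Lambda}+\Lambda)$ for a sufficiently large absolute constant $C_0$.

**Theorem 3** *Suppose that in (1) the matrix $Q$ has zero diagonal, the entries of $A$ and $B$ lie in $[0,1]$, and $x^*$ is a feasible 0,1 vector (not given). Given a non-negative diagonal matrix $D$ with $\nu(Q+D)\le k$, we can find, within the bounds of Theorem 2, a vector $y\in\{0,1\}^n$ such that*

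$$f(y)\le(1+\varepsilon)\big(f(x^*)+x^{*T}Dx^*\big)$$

*and, for every row,*

$$A_ry\ge(1-\varepsilon)b_r-e(b_r),\qquad B_ry\le d_r+e(d_r).\tag{3}$$

We derive Theorem 2 from a solver for convex positive systems and the following covering theorem.

**Theorem 4** *Let $Q$ be a symmetric non-negative rational matrix with positive diagonal and non-zero leading principal minors. Let $\nu(Q)\le k$, where $1\le k\le n$, and put $S=\{x\ge0:x^TQx\le1\}$. Within the bounds of Theorem 2 we can compute $\delta$, with $(\varepsilon/k)^{O(1)}\le\delta\le\varepsilon$, and a list of convex positive systems of length $(N/\varepsilon)^{O(1)}$ such that*

1. *every point of $S$ solves some system in the list;*
2. *every $\delta$-solution of a system in the list satisfies $x^TQx\le1+\varepsilon$.*

### 4.1 Solving Convex Positive Systems

The next lemma adapts the algorithm and phase argument of Young [24]. The argument carries over because the gradient of a polynomial with non-negative coefficients is monotone.

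**Lemma 1** *Given a convex positive system and $\delta$, we can either find a $\delta$-solution or correctly report that the system has no solution. This takes time $\mathrm{poly}(1/\delta,\log N)$ with $(N/\delta)^{O(1)}$ processors.*

*Proof.* Normalize the system to $Ax\ge\mathbf 1$, $x^TG_jx\le1$, dropping covering rows with right-hand side zero. If $(G_j)_{ii}=0$ for all $j$, then column $i$ of every $G_j$ vanishes. We make such an $x_i$ large enough to satisfy the covering rows that contain it, and delete the variable and these rows. The problem is trivial if no row remains or if some remaining row is zero. Otherwise, scale the variables by powers of two so that $1\le\max_j(G_j)_{ii}<4$ for all $i$. All entries of the $G_j$ are then below 4.

Let $m\ge2$ bound the number of constraints. Put $\gamma=\delta/16$, take an even $q=O(\gamma^{-1}\log m)$ with $m^{2/q}\le1+\gamma$, and put $\theta=\gamma/(4q)$. Define

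$$U(x)=\Big(\sum_j(x^TG_jx)^{q/2}\Big)^{1/q},\qquad V(x)=\Big(\sum_r(A_rx)^{-q}\Big)^{-1/q}.$$

Both functions are non-decreasing and homogeneous of degree one, $U$ is convex, and $V$ is concave. Also $U(x)\ge\max_ix_i$ and $U(\mathbf 1)\le4n$. For $x>0$ we have $\partial_iU=U^{1-q}P_i$ and $\partial_iV=V^{1+q}C_i$, where

$$P_i=\sum_j(x^TG_jx)^{q/2-1}(G_jx)_i,\qquad C_i=\sum_r(A_rx)^{-q-1}A_{ri}.$$

Here $P_i$ is non-decreasing and homogeneous of degree $q-1$, while $C_i$ is non-increasing and homogeneous of degree $-q-1$.

Start at $x=\mathbf 1$. While $U(x)<\rho:=4n/\gamma$, multiply by $1+\theta$ every $x_i$ for which $\partial_iU\le(1+\gamma)^2\partial_iV$.

During one step, $\partial_iU$ grows by a factor at most $(1+\theta)^{q-1}$, and $\partial_iV$ falls by a factor at most $(1+\theta)^{q+1}$. Since $(1+\theta)^{2q}\le1+\gamma$, the increase of $U$ is at most $(1+\gamma)^3$ times that of $V$. Hence on termination $(1-\gamma)U\le(1+\gamma)^3V$. We output $x/\min_rA_rx$. This is a $\delta$-solution, because $V\le\min_rA_rx$, $\;x^TG_jx\le U^2$, and $(1+\gamma)^6/(1-\gamma)^2\le1+\delta$.

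Now suppose that a solution $x^*$ exists. By convexity, concavity and homogeneity,

$$\nabla U(x)^Tx^*\le U(x^*)\le m^{1/q},\qquad\nabla V(x)^Tx^*\ge V(x^*)\ge m^{-1/q}.$$

So at every step some $i$ has $\partial_iU\le(1+\gamma)\partial_iV$. Equivalently, $P_i\le(1+\gamma)TC_i$, where $T=U^{q-1}V^{q+1}$.

The function $T$ is non-decreasing and homogeneous of degree $2q$, and every step starts with $\mathbf 1\le x\le\rho\mathbf 1$. Group the steps into phases according to $\lfloor\log_{1+\gamma}T\rfloor$. There are $O(q\gamma^{-1}\log\rho)$ phases. Take the index $i$ found above for the last step of a phase. By monotonicity, $P_i\le(1+\gamma)^2TC_i$ at all steps of that phase, so $x_i$ is increased in each of them. A phase thus has $O(\theta^{-1}\log\rho)$ steps.

We report that there is no solution if the number of steps exceeds the resulting bound $O(q^2\gamma^{-2}\log^2\rho)$. After raising to the power $q$, every test compares rationals of length $(N/\delta)^{O(1)}$. □

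### 4.2 Reducing Positive QP to Convex Systems

*Proof of Theorem 2, assuming Theorem 4.* Replace $c^Tx+a$ by $x_0c^Tx+ax_0^2$ and add the constraint $x_0\ge1$. The optimum is unchanged, and resetting $x_0$ to 1 never increases the objective. By interlacing, $\nu$ grows by at most one. So we may assume $f(x)=x^TQx$ and $k\le n$.

Clear denominators, delete the covering rows with $b_r=0$, and delete the packing rows with $d_r=0$ together with the variables they force to zero. Let the integer $H\ge2$ bound all the entries. Truncating coordinates at $H$ preserves feasibility and does not increase $f$. Hence there is an optimal $x^*\le H\mathbf 1$. Put

$$\xi=\frac{\varepsilon}{nH},\qquad\tau_0=\frac{\xi^2}{4},\qquad\sigma=\frac{\varepsilon\tau_0}{nH^2}.$$

Each leading principal minor of $Q+\sigma I$ is the value of a monic integer polynomial at the non-integer rational $\sigma$, so it is non-zero. Moreover, $\nu(Q+\sigma I)\le k$.

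Consider in parallel the values $\tau=\tau_0(1+\varepsilon)^i$, $i\ge0$, up to the first that exceeds $2n^2H^3$. Apply Theorem 4 to each matrix $(Q+\sigma I)/\tau$. Add the constraints of (1) to every system obtained, and run Lemma 1 with accuracy $\delta$.

In each vector returned, set the coordinates below $\xi$ to zero and then divide by $1-\varepsilon$. A covering row loses at most $nH\xi=\varepsilon\le\varepsilon b_r$ in the first operation, and the second restores it. The packing rows hold within $1+O(\varepsilon)$. We output the best of these vectors.

Let $\mu=\max(\mathrm{OPT},\tau_0)$. Then $x^{*T}(Q+\sigma I)x^*\le(1+\varepsilon)\mu$, and some $\tau$ lies between $(1+\varepsilon)\mu$ and $(1+\varepsilon)^2\mu$. For this $\tau$, the vector $x^*$ solves one of the systems. There Lemma 1 returns an $x$ with $x^TQx\le(1+\varepsilon)^3\mu$.

If $\mathrm{OPT}\ge\tau_0$, the final value is at most $(1+O(\varepsilon))\mathrm{OPT}$. Otherwise $x^TQx<\xi^2$. Once the small coordinates are removed, any non-zero term $Q_{ij}x_ix_j$ would be at least $\xi^2$, so the final value is zero. Dividing $\varepsilon$ by a constant finishes the proof. □

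The same proof allows further constraints $x^TGx\le e$, with $G$ doubly non-negative and $e>0$, and meets them within $1+\varepsilon$. Any vector that the algorithm outputs satisfies the stated bounds on the constraints, even if the instance is infeasible.

### 4.3 Constructing the Covering

Let $Q$ and $S$ be as in Theorem 4. An $n\times k$ matrix $W$, with columns $w_a$, is a *convexifier* if $Q+WW^T\succeq0$. Its *width* at $x\ge0$ is

$$\mathrm{wd}(W,x)=\max_a|w_a|^Tx=\max_a\max_{|v|\le x}w_a^Tv.$$

For example, take the form $2x_1x_2$ and the point $(t,1/(2t))$ with $t$ large. The negative eigenvector $(1,-1)$ is a convexifier of width about $t$, while $(1/t,-t)$ is a convexifier of width $3/2$. Our aim is a short list of convexifiers such that every point of $S$ has small width for one of them. The first lemma shows why this is enough.

Given a convexifier $W$, a number $\omega\ge1$ and an accuracy $\eta$, let $h_1,\dots,h_{2k}\ge0$ be the positive and negative parts of the columns of $W$. The matrix

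$$G=Q+2\sum_bh_bh_b^T$$

is doubly non-negative, since $(h-h')(h-h')^T\preceq2hh^T+2h'h'^T$. For $t\in\{0,\eta\omega,2\eta\omega,\dots,\omega\}^{2k}$, the *cell* $K_t$ is the convex positive system

$$h_b^Tx\ge t_b\quad(1\le b\le2k),\qquad x^TGx\le\Gamma_t:=1+2\sum_b(t_b+\eta\omega)^2.$$

**Lemma 2 (Cells)** *Every $x\in S$ with $\mathrm{wd}(W,x)\le\omega$ solves some $K_t$. Let $\kappa=1+29k\eta\omega^2$. If $x,x'$ are $\eta$-solutions of the same cell and $|v|\le x$, then*

$$x^TQx\le\kappa,\qquad x^TQx'\le2\kappa,\qquad\|W^Tv\|^2\le34k\omega^2.$$

*Proof.* For the first claim, obtain $t_b$ by rounding $h_b^Tx$ down to a multiple of $\eta\omega$.

For the others, note that $\Gamma_t\le17k\omega^2$. An $\eta$-solution satisfies

$$x^TQx\le(1+\eta)\Gamma_t-2\sum_bt_b^2\le1+\eta\Gamma_t+12k\eta\omega^2\le\kappa.$$

The $\eta$-solutions form a convex set, so $2x^TQx'\le(x+x')^TQ(x+x')\le4\kappa$. Finally, $\|W^Tv\|^2\le2\sum_b(h_b^Tx)^2\le x^TGx\le2\Gamma_t$. □

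The next lemma produces a new convexifier from vectors on which $Q$ is small.

**Lemma 3 (Update)** *Let $W$ be a convexifier, let $\lambda>0$, and let $Y$ be a matrix with $n$ rows such that $Y^TQY\preceq\lambda I$. Put*

$$Z=W^TY,\qquad M=I+ZZ^T/\lambda,\qquad\|z\|_*^2=z^TM^{-1}z.$$

*Let $R$ be a $k\times k$ matrix with $M^{-1}\preceq RR^T\preceq4M^{-1}$. Then*

$$W'=(W-QYZ^T/\lambda)R$$

*is a convexifier, and for all $v$ and $\alpha$,*

$$\|W'^Tv\|\le2\|W^Tv\|_*+\frac{2\|Y^TQv\|}{\sqrt\lambda},\qquad\|Z\alpha\|_*\le\sqrt\lambda\,\|\alpha\|.\tag{4}$$

*Proof.* Completing the square gives, for every $u\in\mathbb R^k$,

$$\|u\|_*^2=\min_p\big(\lambda\|p\|^2+\|u+Zp\|^2\big).\tag{5}$$

Taking $u=Z\alpha$ and $p=-\alpha$ proves the second inequality in (4).

Fix $v$, and let $g=Y^TQv$ and $u=W^Tv-Zg/\lambda$, so that $W'^Tv=R^Tu$. For any $p$, put $c=p-g/\lambda$ and evaluate $Q+WW^T$ at $v+Yc$. This gives

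$$0\le v^TQv+2c^Tg+\lambda\|c\|^2+\|W^Tv+Zc\|^2\le v^TQv+\lambda\|p\|^2+\|u+Zp\|^2.$$

By (5), $0\le v^TQv+\|u\|_*^2\le v^TQv+\|W'^Tv\|^2$. So $W'$ is a convexifier. Lastly, $\|W'^Tv\|\le2\|u\|_*\le2\|W^Tv\|_*+2\|Zg/\lambda\|_*$, which gives the first inequality in (4). □

We compute a rational $R$ by factoring $M^{-1}=L\Delta L^T$ and rounding each $\sqrt{\Delta_{aa}}$ up to a power of two. The matrix $Y$ may have no columns, in which case $M=I$.

We first use the update to remove the dependence on the magnitude of the entries. The proof uses a basis of maximum volume, known as a barycentric spanner [4].

**Lemma 4 (Polynomial Width)** *In time $\mathrm{poly}(k,\log N)$, with $N^{O(k)}$ processors, we can list convexifiers such that every $x\in S$ has width at most $8kn$ for one of them.*

*Proof.* Factor $Q=L\Delta L^T$. For each $i$ with $\Delta_{ii}<0$, take column $i$ of $L$ multiplied by $\lceil|\Delta_{ii}|\rceil$. These columns, padded with zero columns, form a convexifier $W$. Let $\mathbf e_j$ be the unit vectors. Choose a power of two $\xi\ge2^{-N^{O(1)}}$ with $\xi\sum_j\|W^T\mathbf e_j\|\le1$.

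Enumerate all matrices $Y$ with at most $k$ columns, each of the form $u\mathbf e_j$ with $u$ a power of two in $[\xi,Q_{jj}^{-1/2}]$. There are $N^{O(k)}$ of them. Whenever all entries of $Y^TQY$ are at most 1, apply Lemma 3 with $\lambda=k$ and list $W'$.

Let $x\in S$, so that $x_j\le Q_{jj}^{-1/2}$. For each $j$ with $x_j\ge\xi$, let $u_j$ be the largest power of two not exceeding $x_j$, and put $z_j=u_jW^T\mathbf e_j$. Among the $z_j$ choose a basis of their span that has maximum volume. By Cramer's rule, each $z_j$ is a combination of this basis with coefficients in $[-1,1]$.

Let $Y$ consist of the vectors $u_j\mathbf e_j$ that correspond to the basis. Its columns lie between $0$ and $x$. So the entries of $Y^TQY$ are at most $x^TQx\le1$, and $Y$ is among the matrices used.

If $|v|\le x$, then $\|Y^TQv\|\le\sqrt k$. Also $W^Tv=Z\alpha+z$, where $\|\alpha\|_\infty\le2n$ and the coordinates with $x_j<\xi$ contribute a vector $z$ with $\|z\|_*\le\|z\|\le1$. By (4),

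$$\|W'^Tv\|\le2(2kn+1)+2\le8kn.\qquad\square$$

Width $8kn$ is still too large, since Lemma 1 would have to run with polynomially small $\delta$. We reduce the width by a factor $s=16k$ at a time. Within one cell, any two points have a small product under $Q$. Thus points of the cell that witness a large width can be used as the columns of $Y$. A determinant potential, as in [8], bounds the number of witnesses needed.

**Lemma 5 (Narrowing)** *Given a convexifier $W$ and an integer $\omega\ge s^5$, we can list $s^{O(k)}$ convexifiers such that every $x\in S$ with $\mathrm{wd}(W,x)\le\omega$ has width at most $\omega/s$ for one of them. Each is computed by at most $2k$ rounds of calls to Lemma 1, with accuracy $s^{-O(1)}$.*

*Proof.* Put $\eta=1/(120k^2s^8)$ and $\lambda=\omega^2/s^8\ge1$. Since $k\eta\omega^2\ge1$, the parameter of Lemma 2 satisfies $\kappa\le30k\eta\omega^2=\lambda/(4k)$.

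There are $(1+1/\eta)^{2k}=s^{O(k)}$ cells. For each cell $K_t$ in parallel, start with $Y$ empty and repeat the following.

1. Compute $W'$ from $W$, $Y$ and $\lambda$ by Lemma 3.
2. For each column $w'_a$, run Lemma 1 with accuracy $\eta$ on $K_t$ together with the covering constraint $|w'_a|^Tx\ge\omega/s$.
3. If all $k$ runs report that there is no solution, list $W'$ and stop.
4. Otherwise take a returned $x$ and its column $w'_a$, and let $v_j=\mathrm{sign}((w'_a)_j)\,x_j$. Obtain $y$ by truncating $v$ towards zero, to enough binary places that $\|W^T(v-y)\|\le1$. Append $y$ to $Y$.

On stopping, every solution of $K_t$ has width below $\omega/s$ for $W'$. By Lemma 2, it remains to show that the updates are valid and that $Y$ never reaches $2k$ columns.

The vector $v$ and all columns of $Y$ are bounded in absolute value by $\eta$-solutions of $K_t$. By Lemma 2, the entries of $Y^TQY$ and $Y^TQv$ are at most $2\kappa\le\lambda/(2k)$ in absolute value. So, while $Y$ has at most $2k$ columns, $Y^TQY\preceq\lambda I$ and $\|Y^TQv\|\le\lambda$. In particular, Lemma 3 applies.

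In step 4 we have $\|W'^Tv\|\ge\omega/s=s^3\sqrt\lambda$. By (4), the vector $z=W^Ty$ satisfies

$$\|z\|_*\ge\tfrac12s^3\sqrt\lambda-\sqrt\lambda-1\ge\tfrac14s^3\sqrt\lambda.$$

Appending $y$ replaces $M$ by $M+zz^T/\lambda$. This multiplies $\det M$ by $1+\|z\|_*^2/\lambda\ge s^6/16$. On the other hand, $\|z\|^2\le34k\omega^2$ by Lemma 2. If $Y$ had $2k$ columns, we would get

$$\Big(\frac{s^{12}}{256}\Big)^k\le\det M\le\Big(\frac{\operatorname{tr}M}{k}\Big)^k\le(1+68ks^8)^k.$$

This is false, since $s^4/256=256k^4>69k$. □

*Proof of Theorem 4.* Let $J\ge5$ be least with $s^J\ge8kn$, so that $s^{J-5}\le8kn$. Start with the list of Lemma 4. For $\omega=s^J,s^{J-1},\dots,s^6$ in turn, replace each member of the list by the convexifiers that Lemma 5 produces from it. The size of the list grows by a total factor $s^{O(k)(J-5)}=(kn)^{O(k)}$. At the end, every point of $S$ has width at most $s^5$ for some member.

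For each member, output the cells with $\omega=s^5$ and $\eta=\delta=\varepsilon/(29ks^{10})$. Then $\kappa=1+\varepsilon$, and Lemma 2 gives both properties. There are $(N/\varepsilon)^{O(k)}$ cells in all.

It remains to bound the lengths of the numbers. Write each matrix over a common denominator. Suppose that in one application of Lemma 5 the numbers in $Q$, $W$ and $\lambda$ have at most $\beta\ge\log n$ bits. Every returned $x$ has $Q_{jj}x_j^2\le\kappa\le\lambda$. So the entries of $Y$ need only $O(\beta)$ bits before and after the binary point.

The matrix $W'$ is obtained from $Q,W,Y$ by a constant number of matrix products, and by inverting and factoring a $k\times k$ matrix. Its numbers therefore have $s^{O(1)}\beta$ bits. The initial lengths are $N^{O(1)}$, and over all applications they grow by a factor $s^{O(J-5)}=N^{O(1)}$.

Each branch makes $O(k\log N)$ successive calls to Lemma 1, on systems of length $N^{O(1)}$ with accuracy $s^{-O(1)}$. The time and processor bounds follow. □

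### 4.4 Rounding and Derandomization

We use Randomized Rounding [19], derandomized by fooling small automata as in [13, 16]. We include a proof because the objective needs relative error.

**Lemma 6** *Fix $l$. Given $x\in[0,1]^n$, vectors $w_1,\dots,w_m\in[0,1]^n$ and $\varepsilon$, we can construct a list of 0,1 vectors in time $\mathrm{polylog}(N/\varepsilon)$ with $(N/\varepsilon)^{O(1)}$ processors. A uniformly random member $y$ of the list has the following properties.*

1. *For every set $I$ of at most $l$ indices,*
$$\prod_{i\in I}x_i-(l+1)\varepsilon\le\mathbb E\prod_{i\in I}y_i\le(1+\varepsilon)\prod_{i\in I}x_i.$$
2. *With probability at least $1-\varepsilon$, we have $|w_r^T(y-x)|\le e(w_r^Tx)$ for all $r$.*

*Proof.* Let $F$ be the least power of two with $F\ge n/\varepsilon$. Round $x$ down to a vector $\tilde x$ of multiples of $1/F$, and round the entries of each $w_r$ down to multiples of $1/n$. This changes each $w_r^T(y-x)$ by $O(1)$.

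Draw $n$ independent uniform symbols from $\{1,\dots,F\}$, and set $y_i=1$ if the $i$-th symbol is at most $F\tilde x_i$. By Bernstein's inequality, each rounded row deviates from its mean by more than $O(\sqrt{\Lambda\, w_r^Tx}+\Lambda)$ with probability at most $\varepsilon/(2m)$.

Each of these events, and each event $\prod_{i\in I}y_i=1$, is recognized by a layered automaton with at most $n^2+1$ states per layer. It suffices to find a list of strings that preserves all their probabilities within $\rho=\min(\varepsilon F^{-l},\varepsilon/(2m))$. Indeed, either $\prod_{i\in I}\tilde x_i\ge F^{-l}$, or the product of the $y_i$ is zero on every string.

Build the list along a balanced binary tree on the positions. Every node holds $T$ strings, where $T\ge F$ is a power of two. A leaf holds each symbol equally often. At an inner node, form the $T^2$ concatenations of strings of the two children, and keep a sample of $T$ of them.

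We require the sample to preserve, within $\rho'=\rho/(n(n^2+1))$, the probability of each transition between two states of each automaton. If there are $E$ such probabilities and $T>E/\rho'^2$, Chebyshev's inequality shows that some pairwise independent sample does this. We find one by searching a pairwise independent sample space of size $T^{O(1)}$ in parallel.

Transition matrices are stochastic, so their errors in the maximum row sum norm add under products. Each of the $n-1$ inner nodes contributes at most $(n^2+1)\rho'$. The error at the root is thus at most $\rho$. □

*Proof of Theorem 3.* Apply Theorem 2 to $f(x)+x^TDx$, with the added packing constraints $x_i\le1$, and divide the result by $1+\varepsilon$. We obtain $x\in[0,1]^n$ with $Bx\le d$, $\;Ax\ge(1-\varepsilon)b$ and

$$f(x)\le(1+\varepsilon)\big(f(x^*)+x^{*T}Dx^*\big).$$

Apply Lemma 6 with $l=2$ to the rows of $A$ and $B$. Since $f$ is multilinear with non-negative coefficients, $\mathbb Ef(y)\le(1+\varepsilon)f(x)$. A fraction at least $1-\varepsilon$ of the list satisfies (3). As $f\ge0$, the best of these vectors has $f(y)\le(1+\varepsilon)f(x)/(1-\varepsilon)$. Finally, rescale $\varepsilon$. □

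We can now recover the main theorem of [20].

**Corollary 1** *For a feasible positive smooth 0,1 program with polynomially many packing constraints, whose entries are $O(1)$, and for fixed $\varepsilon$, we can find in NC an assignment of value at most the optimum plus $\varepsilon n^2$. It exceeds each constraint by $O(\sqrt{n\log n})$. The number of processors is $N^{O(1/\varepsilon^2)}$.*

*Proof.* If the entries of $Q$ are at most $C$, the squares of its eigenvalues sum to at most $C^2n^2$. Hence $\nu(Q+\varepsilon nI)\le C^2/\varepsilon^2$. Use Theorem 3 with $D=\varepsilon nI$. We have $f(x^*)=O(n^2)$ and $x^{*T}Dx^*\le\varepsilon n^2$, and we may assume $d_r=O(n)$. Then rescale $\varepsilon$. □

### 4.5 Extensions

The results of [20] also cover positive smooth polynomials of bounded degree. Using the exhaustive sampling of [3], we can add such a polynomial to our objective, with no condition on its signs.

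**Theorem 5** *Fix $l$. Let $p$ be a multilinear polynomial of degree $l$ whose coefficients of degree $i$ have absolute value at most $n^{l-i}$. Under the hypotheses of Theorem 3, we can find $y\in\{0,1\}^n$ satisfying (3) and*

$$f(y)+p(y)\le(1+\varepsilon)\big(f(x^*)+x^{*T}Dx^*\big)+p(x^*)+\varepsilon n^l.$$

*The time is $\mathrm{poly}(k,1/\varepsilon,\log N)$, with $(N/\varepsilon)^{O(k)}n^{O(1/\varepsilon^2)}$ processors.*

*Proof.* Apart from its constant term, $p$ is a sum of at most $2l$ parts of the form

$$\pm n^{l-i}\sum T_{j_1\dots j_i}x_{j_1}\cdots x_{j_i},$$

where $T$ is symmetric with entries in $[0,1]$. For one part, define $\Phi(x)_J=\frac1n\sum_jT_{jJ}x_j$ for $J\in\{1,\dots,n\}^{i-1}$. In this proof, inner products and norms are averaged over $J$. Changing one factor at a time shows that the values of the part at $x,x^*\in[0,1]^n$ differ by at most $i\,n^l\|\Phi(x)-\Phi(x^*)\|$.

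The average $z$ of $\varepsilon^{-2}$ vectors $(x^*_jT_{jJ})_J$, with independent uniform indices $j$, has $\mathbb E\|z-\Phi(x^*)\|^2\le\varepsilon^2$. So one of $(n+1)^{1/\varepsilon^2}$ candidates $z$ is within $\varepsilon$ of $\Phi(x^*)$. Enumerate $z$, together with the values $\alpha$ and $\beta$ obtained by rounding $\|\Phi(x^*)\|^2$ and $\langle z,\Phi(x^*)\rangle$ down to multiples of $\varepsilon^2$. Add the convex positive constraints

$$\|\Phi(x)\|^2\le\alpha+\varepsilon^2,\qquad\langle z,\Phi(x)\rangle\ge\beta.$$

Do this for all parts, and compute $x$ as in the proof of Theorem 3, with accuracy $\varepsilon^2$. For the correct choices $x^*$ is feasible, and expanding the square gives $\|\Phi(x)-z\|^2\le\|\Phi(x^*)-z\|^2+O(\varepsilon^2)$. Thus $p(x)\le p(x^*)+O(\varepsilon)n^l$.

Now apply Lemma 6 with degree $\max(l,2)$. The absolute values of the coefficients of $p$ sum to $O(n^l)$. Hence, conditioned on (3), the mean of $p(y)$ is at most $p(x)+O(\varepsilon)n^l$, and the mean of $f(y)$ is at most $(1+O(\varepsilon))f(x)$. Output the best vector satisfying (3) over all choices, and rescale $\varepsilon$. □

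## 5 Applications

### 5.1 Convex Programs and Sums of Products

A product of two affine functions adds at most one negative eigenvalue to a quadratic objective. Theorem 2 therefore gives the following. The case $k=0$ is the scheme for Positive Convex QP asked for in [20].

**Theorem 6** *Fix $k\ge0$. Consider the sum of a convex quadratic function and $k$ products of two affine functions, all with non-negative coefficients. There is an NCAS for minimizing it over $x\ge0$ subject to covering constraints. Packing constraints may be added if they are allowed to be exceeded by a factor $1+\varepsilon$.*

### 5.2 MAX CUT

The scheme of [20] for MAX CUT requires linear minimum degree. We need only a spectral condition, which also holds for sufficiently good expanders of constant degree. Sequential algorithms under this condition are given in [11, 1].

**Theorem 7** *Consider a graph with non-negative weights and no isolated vertex. Suppose that its normalized adjacency matrix has at most $k$ eigenvalues below $-\varepsilon$, where $k\ge1$. Then a cut of weight at least $1-O(\varepsilon)$ times the maximum can be found within the bounds of Theorem 2.*

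*Proof.* Let $E$ be the weighted adjacency matrix and $D$ the diagonal matrix of degrees. Let $w$ be the total edge weight and $u$ the weight left uncut by a maximum cut. Apply Theorem 2 to

$$\text{minimize }\;x^T(E+\varepsilon D)x+\bar x^T(E+\varepsilon D)\bar x\quad\text{subject to }\;x_i+\bar x_i\ge1,\;\;x,\bar x\ge0.$$

The objective has at most $2k$ negative eigenvalues, and a maximum cut gives it the value $2u+2\varepsilon w$.

Decrease the coordinates of the solution until $x_i+\bar x_i=1$ for all $i$, and round $x$ by Lemma 6. An edge $\{i,j\}$ is then uncut with probability $x_ix_j+\bar x_i\bar x_j\pm O(\varepsilon)$. So some member of the list leaves weight at most $u+O(\varepsilon)w$ uncut. The claim follows because the maximum cut has weight at least $w/2$. □

## Open Questions

The proof of Theorem 1 uses exponentially large coefficients. We do not know whether $F(k,\varepsilon)N^{O(1)}$ processors suffice for Theorem 2 when the data are polynomially bounded integers. We also do not know a condition on polynomials of higher degree that plays the role of $\nu(Q)$ and gives relative error.
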